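# Sharp Stepsize Limits for Random Pairwise Clock Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract**—In non-hierarchical clock synchronization, a randomly chosen node moves its clock toward a neighbor's clock with stepsize $\mu$. Brown, Klein, and Wang characterized when the unweighted pairwise error of this scheme decreases monotonically in expectation, and found the explicit limit $\mu<N/(N-1)$ for $N$ nodes with equiprobable exchanges. This paper determines the full range of mean-square convergence, assuming i.i.d. exchanges, a common constant stepsize, and exact estimates. In every rooted network (one with a node reachable from all others), this range is an interval, and convergence on it is monotonic in expectation once the pairs are suitably weighted. For $N\ge3$, we find the exact worst-case threshold among strongly connected networks with any prescribed stationary distribution. We then prove that a stepsize $\mu>0$ gives mean-square convergence in every rooted network of $N\ge 3$ nodes if and only if $(\mu/2)+(\mu/2)^2+\dots+(\mu/2)^{N-1}\le1$. The largest such stepsize is $\sqrt5-1$ for three nodes and $1+(1+o(1))2^{-N}$ for large $N$.

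**Index Terms**—clock synchronization, asymmetric gossip, mean-square stability, directed networks

## I. Introduction

Random pairwise synchronization lets a sensor network agree on a clock without first organizing itself. In the scheme of Brown, Klein, and Wang [1], a node that exchanges messages with a neighbor corrects its own drift or offset by $\mu$ times the observed difference. The exchanges are part of ordinary traffic, so their probabilities may be asymmetric, uneven, and unknown to the designer. It is therefore useful to know which stepsizes work for a given traffic pattern, and which work for all patterns.

The main theorem of [1] states that the sum of squared pairwise errors decreases in expectation from every unsynchronized state if and only if a certain matrix is positive definite. For equiprobable exchanges this reduces to $\mu<N/(N-1)$. The test concerns one particular error metric, and [1] gives a three-node network that fails it at every stepsize. Explicit stepsize bounds for other topologies are listed there as an open direction. The same authors returned to monotonic convergence conditions in [2]; our comparisons are with the statements of [1].

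In the consensus literature this update is called asymmetric gossip. Fagnani and Zampieri [3], [4] analyzed it for $0<\mu<1$ through the linear evolution of second moments. Berenbrink et al. [5] obtained convergence times on undirected graphs in the same range, using a variance weighted by the stationary distribution. Elboim, Peres, and Peretz [6] used this variance for a related dynamics on non-reversible networks. Applied to the present model, it certifies only $\mu<1/(1-\pi_{\min})$, where $\pi_{\min}$ is the smallest stationary probability. This bound can be arbitrarily close to one even for three nodes.

Closely related thresholds arise in continuous-time consensus with noise proportional to the relative states. For gain $\kappa>0$ and noise intensity $\sigma$, Li, Wu, and Zhang [7] proved that mean-square consensus on a connected undirected graph holds exactly when $\kappa\sigma^2<N/(N-1)$, whatever the graph. For directed graphs with a spanning tree, Ni and Li [8] gave a sufficient condition that depends on the topology. We know of no earlier sharp limit, in either model, that is uniform over weighted directed networks.

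This paper gives three results. Theorem 1 identifies the exact threshold of each rooted network and restores monotonic convergence everywhere below it. Theorem 2 gives the exact worst-case threshold for each stationary distribution, with $N/(N-1)$ as the uniform case. Theorem 3 gives the exact limit over all rooted networks. The first result follows from standard facts about nonnegative matrices once suitable coordinates are chosen. The other two are the main contribution. They rest on the observation that, for $\mu\ge1$, a dominant mode of the *squared* pairwise errors satisfies the triangle inequality.

Section II sets out the model, and Section III states and discusses the theorems. Section IV evaluates the thresholds in examples, and Section V concludes. The proofs are in the Appendices.

*Notation:* $\rho(A)$ is the spectral radius of $A$, and $\theta(A)$ is the largest real part of an eigenvalue. A matrix is *Hurwitz* if $\theta(A)<0$ and *Metzler* if its off-diagonal entries are nonnegative. Inequalities between vectors or matrices are entrywise. The all-ones vector is $\mathbf 1$ and the $i$th unit vector is $e_i$. For a set $S$ we write $g(S)=\sum_{a\in S}g_a$. Throughout,
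$$\varepsilon=\mu-1,\qquad \eta=2-\mu=1-\varepsilon .$$

## II. System Model

We use the model of [1] with node set $V=\{1,\dots,N\}$, $N\ge2$. The matrix $P=(p_{ij})$ is nonnegative, has zero diagonal, and its entries sum to one. In timeslot $k$, independently of the past, the ordered pair $(i,j)$ is selected with probability $p_{ij}$, and node $i$ sets
$$\beta_i[k+1]=\beta_i[k]+\mu\,(\beta_j[k]-\beta_i[k]),\qquad \mu>0. \tag{1}$$
The other nodes keep their values. We call $\beta_i$ the drift of node $i$. Offset compensation in [1] obeys the same recursion, so the results apply to it as well.

### A. Topology

There is a link $i\to j$ when $p_{ij}>0$. A *root* is a node that can be reached from every node, and the network is *rooted* if it has a root. This includes networks that follow a reference node which never updates. A network without a root has two disjoint nonempty sets that no link leaves, so it cannot synchronize from all initial states.

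A strongly connected network has a unique positive probability vector $\pi$ satisfying
$$\sum_i\pi_ip_{ij}=\pi_j\sum_\ell p_{j\ell}\qquad (j\in V).$$
We call $\pi$ the *stationary distribution*. The average $\sum_i\pi_i\beta_i[k]$ is a martingale, so $\pi_i$ measures the influence of node $i$. We let $\gamma>0$ be the largest constant such that, for all $x\in\mathbb R^N$,
$$\sum_{i,j}\pi_ip_{ij}(x_i-x_j)^2\ \ge\ 2\gamma\sum_{a<b}\pi_a\pi_b(x_a-x_b)^2 . \tag{2}$$

### B. Error Metrics

Let $M=N(N-1)/2$, and let $\boldsymbol\beta[k]\in\mathbb R^M$ list the pairwise drifts $\beta_a[k]-\beta_b[k]$, $a<b$. For positive weights $w\in\mathbb R^M$, put
$$\|\boldsymbol\beta\|_w^2=\sum_{a<b}w_{ab}(\beta_a-\beta_b)^2 .$$
The metric $\|\boldsymbol\beta\|^2$ of [1] is the case $w=\mathbf 1$. The network *converges in mean square* if $\mathrm E\|\boldsymbol\beta[k]\|^2\to0$ for every initial state. It has *$w$-monotonic expected convergence* if
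$$\mathrm E\{\|\boldsymbol\beta[k+1]\|_w^2\mid\boldsymbol\beta[k]\}<\|\boldsymbol\beta[k]\|_w^2\quad\text{whenever }\boldsymbol\beta[k]\neq0 .$$

## III. Stepsize Limits

### A. Dynamics of the Squared Errors

Index $D\in\mathbb R^M$ by unordered pairs, with the conventions $D_{ab}=D_{ba}$ and $D_{aa}=0$. For $x\in\mathbb R^N$, let $D(x)_{ab}=(x_a-x_b)^2$, and let $D[k]$ be this array for the drifts at time $k$. For any array $D$ and any $a,b\in V$, define
$$h_a=\sum_jp_{aj}D_{aj},\qquad F_{ab}=\sum_jp_{aj}(D_{jb}-D_{ab}).$$
In particular $F_{aa}=h_a$. Define the $M\times M$ matrix $A_\mu$ by
$$(A_\mu D)_{ab}=F_{ab}+F_{ba}+\varepsilon(h_a+h_b),\qquad a\ne b. \tag{3}$$
The identity
$$((1-\mu)u+\mu v)^2=(1-\mu)u^2+\mu v^2+\mu(\mu-1)(u-v)^2$$
shows that selecting $(a,j)$ changes $D_{ab}$ by $\mu(D_{jb}-D_{ab}+\varepsilon D_{aj})$. Therefore
$$\mathrm E\{D[k+1]\mid\boldsymbol\beta[k]\}=(I+\mu A_\mu)D[k]. \tag{4}$$

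Write $A_\mu=G+\varepsilon UH$, where $G=A_1$, $HD=(h_a)_{a\in V}$, and $(Uv)_{ab}=v_a+v_b$. The matrix $G$ generates two independent continuous-time walks with jump rates $p_{ij}$, killed when they meet. This is the classical dual of the voter model [9], which is the case $\mu=1$ of (1).

In a rooted network the walks can meet from any starting pair. Hence $G$ is Hurwitz, and
$$K=H(-G)^{-1}U$$
is a nonnegative $N\times N$ matrix. Reducing mean-square stability to the spectral radius of such a matrix is in the spirit of the mean-square small-gain theorem [10].

### B. Convergence Analysis

**Theorem 1 (Weighted Monotonic Expected Convergence).** *Let $P$ be rooted and put $\mu^*(P)=1+1/\rho(K)$. Then $1<\mu^*(P)\le2$, and the following are equivalent for $\mu>0$:*

*(a) $\mu<\mu^*(P)$;*

*(b) the network converges in mean square;*

*(c) the network has $w$-monotonic expected convergence for some positive $w$.*

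*For any $\mu_0\in[1,\mu^*(P))$, the weights $w=-(A_{\mu_0}^\top)^{-1}\mathbf 1$ are positive and satisfy*
$$\mathrm E\{\|\boldsymbol\beta[k+1]\|_w^2\mid\boldsymbol\beta[k]\}\le\|\boldsymbol\beta[k]\|_w^2-\mu\|\boldsymbol\beta[k]\|^2 \tag{5}$$
*for all $0<\mu\le\mu_0$. If $\mu>\mu^*(P)$ and the initial drifts are pairwise distinct, then $\mathrm E\|\boldsymbol\beta[k]\|^2$ grows exponentially.*

The proof is in Appendix B.

Computing $\mu^*(P)$ requires all of $P$. The next theorem gives the best guarantee available from $\pi$ alone. Label the nodes so that $\pi_1\le\dots\le\pi_N$, and define
$$q_b=\frac{\pi_1+\dots+\pi_{b-1}}{\pi_b},\qquad \psi(\mu)=\prod_{b=1}^N\frac{2+(2-\mu)q_b}{\mu+(2-\mu)q_b}, \tag{6}$$
where $q_1=0$.

**Theorem 2 (Sharp Limit for a Given Stationary Distribution).** *Let $N\ge3$ and let $\pi$ be a positive probability vector, ordered as above. The equation*
$$(\mu-1)\,\psi(\mu)=1$$
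*has exactly one solution $\bar\mu(\pi)$ in $(1,2)$.*

*(a) Every strongly connected $P$ with stationary distribution $\pi$ satisfies*
$$\bar\mu(\pi)\le\mu^*(P)\le\frac1{1-\pi_N}.$$
*For $1\le\mu<\bar\mu(\pi)$ it also satisfies*
$$\limsup_{k\to\infty}\big(\mathrm E\|\boldsymbol\beta[k]\|^2\big)^{1/k}\le1-2\gamma\mu^2\pi_1\,\frac{1-(\mu-1)\psi(\mu)}{2-\mu}<1. \tag{7}$$

*(b) For every $\mu>\bar\mu(\pi)$ there is a star network $P$ with links in both directions, stationary distribution $\pi$, and $\mu^*(P)<\mu$.*

The proof is in Appendix C and uses two lemmas from Appendix A.

The last theorem assumes nothing about the network beyond its size and the existence of a root.

**Theorem 3 (Sharp Topology-Independent Limit).** *Let $N\ge3$ and $\mu>0$. Every rooted $N$-node network converges in mean square with stepsize $\mu$ if and only if*
$$\frac\mu2+\Big(\frac\mu2\Big)^2+\dots+\Big(\frac\mu2\Big)^{N-1}\le1. \tag{8}$$
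*If (8) holds, each such network has $w$-monotonic expected convergence for some positive $w$. If (8) fails, some star with links in both directions has exponentially growing mean-square error from all pairwise distinct initial drifts.*

The proof is in Appendix D.

### C. Discussion

Let $\mu_N\in(1,2)$ be the stepsize giving equality in (8). Then $2/\mu_N$ is the positive root of $x^{N-1}=x^{N-2}+\dots+x+1$. This is the golden ratio for $N=3$ and the tribonacci constant for $N=4$. For $y=\mu/2<1$,
$$1-\sum_{\ell=1}^{N-1}y^\ell=\frac{y^N-\varepsilon}{1-y}, \tag{9}$$
so $\mu_N-1=(\mu_N/2)^N$. Since $\mu_N\le\mu_3=\sqrt5-1$, the difference $\mu_N-1$ is exponentially small. Hence $\mu_N^N\to1$ and
$$\mu_N=1+(1+o(1))\,2^{-N}.$$
Every rooted network thus tolerates an overshoot that depends only on $N$, however uneven its traffic. The overshoot that is always safe is exponentially smaller than the value $1/(N-1)$ of the equiprobable network.

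These limits also constrain stepsizes below one when the estimates are noisy. Suppose the difference in (1) is multiplied by $1+\xi[k]$, where the $\xi[k]$ are i.i.d., independent of the pair selections, with mean zero and variance $\sigma^2$. Averaging over $\xi[k]$ replaces the matrix in (4) by $I+\mu A_{\mu(1+\sigma^2)}$. The argument of Appendix B then shows that a rooted network converges in mean square exactly when $\mu(1+\sigma^2)<\mu^*(P)$. For $N\ge3$, the topology-independent condition becomes $\mu(1+\sigma^2)\le\mu_N$.

## IV. Numerical Results

The values in this section come from exact formulas, not simulation. The table compares the equiprobable threshold of [1] with the limit in Theorem 3.

| $N$ | 3 | 4 | 5 | 10 |
|---|---|---|---|---|
| $N/(N-1)$ | 1.5000 | 1.3333 | 1.2500 | 1.1111 |
| $\mu_N$ | 1.2361 | 1.0874 | 1.0376 | 1.0010 |

### A. Balanced Networks

Suppose $N\ge3$, the network is strongly connected, and $\sum_jp_{aj}=\sum_jp_{ja}$ for all $a$. Then $\pi$ is uniform, $q_b=b-1$, and (6) telescopes to $\psi=(\mu+\eta N)/\mu$. Both bounds in Theorem 2(a) equal $N/(N-1)$, in agreement with [1] and with the analogous result of [7]. In particular, the ten-node gateway network of [1], for which the value $1.11$ was found numerically, has threshold exactly $10/9$.

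### B. A Network That Fails the Unweighted Test

Take $N=3$, $p_{13}=0.9$, and $p_{23}=p_{31}=0.05$. It is shown in [1] that no stepsize gives monotonic expected convergence with equal weights. In the coordinates $(D_{13},D_{23},D_{12})$,
$$A_\mu=\frac1{20}\begin{bmatrix}-19\eta&0&0\\ \varepsilon&\varepsilon-2&1\\ 1+18\varepsilon&18+\varepsilon&-19\end{bmatrix}.$$
For $1\le\mu\le2$, the lower $2\times2$ block of $A_\mu$ has negative trace and determinant $\eta/20$. Hence $\mu^*(P)=2$. This network converges in mean square, monotonically in a weighted metric, for every $0<\mu<2$.

### C. Star Networks

Let $N\ge3$ and $n=N-1$. For $b\ge2$, set $p_{1b}=\alpha/n$ and $p_{b1}=(1-\alpha)/n$, where $0<\alpha<1$. The dominant eigenvector of Lemma 1 below can be averaged over permutations of the leaves. It therefore suffices to consider arrays with $D_{1b}=u$ and $D_{ab}=v$ for distinct leaves $a,b$. On these arrays, $nA_\mu$ acts as
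$$\begin{bmatrix}-\eta\,(1+(N-2)\alpha)&(N-2)\alpha\\ 2(1-\alpha)\mu&-2(1-\alpha)\end{bmatrix}.$$
Setting the determinant to zero gives
$$\mu^*(P)=1+\frac1{1+2(N-2)\alpha}.$$
The threshold falls below $N/(N-1)$ as soon as the hub initiates more than half of the exchanges. For $N=10$ and $\alpha=0.9$ it is about $1.065$.

## V. Conclusions and Extensions

For i.i.d. pairwise exchanges with a common constant stepsize, we have determined the mean-square threshold of every rooted network. For $N\ge3$, we have also found its worst case over strongly connected networks with a given stationary distribution, and its worst case over all rooted networks. Below the threshold, a weighted pairwise error always decreases monotonically in expectation.

Three questions are not addressed here: (i) almost sure convergence above the mean-square threshold, (ii) the worst case when all existing links are equally likely, since our extremal stars use very unequal probabilities, and (iii) exchanges that are correlated in time.

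## Appendix A: Properties of $A_\mu$

We use the following standard facts [11, Chs. 1, 2, 6].

- **(M1)** If $A$ is Metzler, then $\theta(A)$ is an eigenvalue with a nonzero nonnegative left eigenvector.
- **(M2)** A Metzler matrix $A$ is Hurwitz if and only if it is invertible and $-A^{-1}\ge0$.
- **(M3)** If $A$ is Metzler and Hurwitz and $B\ge0$, then $A+B$ is Hurwitz if and only if $\rho(-A^{-1}B)<1$.
- **(M4)** If a matrix maps a proper cone (closed, convex, pointed, with nonempty interior) into itself, then its spectral radius is an eigenvalue with an eigenvector in that cone.

Since $G$ is Metzler and $UH\ge0$, the matrix $A_\mu$ is Metzler for $\mu\ge1$.

Let $\mathcal C$ be the cone of nonnegative combinations of the arrays $D(x)$ with $x\in\{0,1\}^N$, known as the cut cone [12]. Each of its members is nonnegative and satisfies the triangle inequality, because the generators do.

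**Lemma 1.** *For $\mu\ge1$ there is a nonzero $D\in\mathcal C$ with $A_\mu D=\theta(A_\mu)D$.*

*Proof.* The cone $\mathcal C$ is finitely generated and lies in the nonnegative orthant. It spans $\mathbb R^M$, because $D(e_a)+D(e_b)-D(e_a+e_b)$ is twice the unit vector of the pair $\{a,b\}$. Thus $\mathcal C$ is proper.

For $x\in\{0,1\}^N$, let $x^{ij}$ be $x$ with its $i$th entry replaced by $x_j$. By (3) and $\sum_{i,j}p_{ij}=1$,
$$(I+A_\mu)D(x)=\sum_{i,j}p_{ij}\Big[D(x^{ij})+\varepsilon(x_i-x_j)^2D(e_i)\Big]\in\mathcal C .$$
By (M4), $\rho(I+A_\mu)$ is an eigenvalue of $I+A_\mu$ with an eigenvector in $\mathcal C$. No eigenvalue has larger real part, so it equals $1+\theta(A_\mu)$. ∎

**Lemma 2.** *Let $(\pi_a)_{a\in T}$ be any positive weights on a set $T\subseteq V$. For $D\in\mathbb R^M$, put $g_a=\pi_ah_a$. For every nonempty $S\subseteq T$,*
$$\sum_{\substack{a,b\in S\\a<b}}\pi_a\pi_b(A_\mu D)_{ab}=\sum_{b\in S}\pi_b\sum_{a\in S}\pi_aF_{ab}+\varepsilon\,\pi(S)g(S)-\mu\sum_{a\in S}\pi_ag_a. \tag{10}$$
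*If $D$ satisfies the triangle inequality and $\sum_{a\in T}\pi_aF_{ab}\le r$ for all $b\in T$, then*
$$\sum_{\substack{a,b\in S\\a<b}}\pi_a\pi_b(A_\mu D)_{ab}\le\pi(S)\big[r+g(T\setminus S)+\varepsilon g(S)\big]-\mu\sum_{a\in S}\pi_ag_a. \tag{11}$$

*Proof.* By (3), the left side of (10) is the sum of $\pi_a\pi_b(F_{ab}+\varepsilon h_a)$ over ordered pairs of distinct nodes of $S$. Adding and subtracting the diagonal terms $\pi_a^2(F_{aa}+\varepsilon h_a)=\mu\pi_ag_a$ gives (10).

The triangle inequality gives $D_{jb}-D_{ab}\ge-D_{aj}$, so $F_{ab}\ge-h_a$. Hence
$$\sum_{a\in S}\pi_aF_{ab}\le r-\sum_{a\in T\setminus S}\pi_aF_{ab}\le r+g(T\setminus S),$$
and (11) follows. ∎

When $T=V$ and $\pi$ is the stationary distribution, $\sum_a\pi_aF_{ab}=0$ for every $b$. We may then take $r=0$, and (10) with $S=V$ becomes
$$\sum_{a<b}\pi_a\pi_b(A_\mu D)_{ab}=\sum_a\big(\mu(1-\pi_a)-1\big)g_a. \tag{12}$$
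This is the usual weighted-variance computation (compare [5], [6]). The improvement over it comes from using proper subsets $S$.

## Appendix B: Proof of Theorem 1

The nonnegative matrix $(-G)^{-1}=\int_0^\infty e^{tG}dt$ has positive diagonal. Hence $K_{aa}>0$ whenever row $a$ of $P$ is nonzero, and $0<\rho(K)<\infty$.

We have $\rho((-G)^{-1}UH)=\rho(K)$. By (M3), for $\mu\ge1$,
$$A_\mu\text{ is Hurwitz}\iff\varepsilon\rho(K)<1\iff\mu<\mu^*(P). \tag{13}$$
If $\mu>\mu^*(P)$, then by continuity $\varepsilon\rho((\delta I-G)^{-1}UH)>1$ for some $\delta>0$. By (M3), $A_\mu-\delta I$ is not Hurwitz, so $\theta(A_\mu)>0$.

*(a) implies (c).* Let $\mu_0\in[1,\mu^*(P))$ and $0<\mu\le\mu_0$. By (13) and (M2), the matrix $-(A_{\mu_0}^\top)^{-1}$ is nonnegative and invertible, so $w>0$. Since $A_\mu\le A_{\mu_0}$ and $D[k]\ge0$,
$$w^\top A_\mu D[k]\le w^\top A_{\mu_0}D[k]=-\|\boldsymbol\beta[k]\|^2 .$$
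Together with (4), this proves (5). Taking $\mu_0=\max\{1,\mu\}$ gives (c).

*(c) implies (b).* The possible vectors $\boldsymbol\beta[k]$ form a linear space, on which the ratio
$$\frac{\mathrm E\{\|\boldsymbol\beta[k+1]\|_w^2\mid\boldsymbol\beta[k]\}}{\|\boldsymbol\beta[k]\|_w^2}$$
is scale invariant and continuous away from zero. By compactness of the unit sphere, its maximum is less than one. Thus $\mathrm E\|\boldsymbol\beta[k]\|_w^2$ decays geometrically.

*(b) implies (a).* Suppose $\mu\ge\mu^*(P)$, so that $\theta=\theta(A_\mu)\ge0$. Let $v$ be the left eigenvector from (M1). By (4),
$$\mathrm E\,v^\top D[k]=(1+\mu\theta)^k\,v^\top D[0].$$
For pairwise distinct initial drifts, $v^\top D[0]>0$, so (b) fails. If $\mu>\mu^*(P)$, then $\theta>0$ and the growth is exponential.

Finally, at $\mu=2$ every update acts on $\mathbb R^N/\operatorname{span}(\mathbf 1)$ with determinant $-1$. Every product of updates therefore has operator norm at least one. This rules out mean-square convergence from all vectors of a basis, so $\mu^*(P)\le2$. ∎

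## Appendix C: Proof of Theorem 2

Write $\Pi_b=\pi_1+\dots+\pi_b$, with $\Pi_0=0$.

### A. The Root

For $\mu\in[1,2]$, define $z_1,\dots,z_N$ and $Z$ by
$$(2+\eta q_b)z_b=1-\eta\sum_{a<b}z_a,\qquad Z=\sum_{b=1}^Nz_b. \tag{14}$$
In particular $z_1=1/2$. Passing from $b$ to $b+1$ multiplies the right side of the recursion by
$$1-\frac{\eta}{2+\eta q_b}=\frac{\mu+\eta q_b}{2+\eta q_b}.$$
Therefore
$$z_b=\frac1{2+\eta q_b}\prod_{a<b}\Big(1-\frac\eta{2+\eta q_a}\Big)>0,\qquad 1-\eta Z=\frac1\psi .$$
The first formula shows that $Z$ is continuous and strictly increasing in $\mu$. At $\mu=1$ we have $Z=1-1/\psi<1$, and at $\mu=2$ we have $Z=N/2>1$. So $Z=1$ at exactly one point $\bar\mu\in(1,2)$.

The second formula gives $1-\varepsilon\psi=\psi\eta(1-Z)$. Thus $1-\varepsilon\psi$ is positive on $[1,\bar\mu)$, zero at $\bar\mu$, and negative on $(\bar\mu,2)$.

### B. Proof of Part (a)

If $\mu(1-\pi_N)\ge1$, then (4) and (12) show that the expectation of $\sum_{a<b}\pi_a\pi_bD_{ab}[k]$ is nondecreasing. By Theorem 1, this proves the upper bound.

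Now let $1\le\mu<\bar\mu$, let $\theta=\theta(A_\mu)$, and take $D$ from Lemma 1. Define
$$\Lambda_1=1,\qquad \Lambda_{a+1}=\Lambda_a\,\frac{\mu\pi_a+\eta\Pi_a}{\mu\pi_{a+1}+\eta\Pi_a}\quad(1\le a<N),\qquad\Lambda_{N+1}=0 .$$
Because $\pi$ is nondecreasing, the numbers $\lambda_\ell=\Lambda_\ell-\Lambda_{\ell+1}$ are nonnegative.

Apply (11) with $T=V$, $r=0$, and $S=\{1,\dots,\ell\}$. Multiply by $\lambda_\ell$ and sum over $\ell=1,\dots,N$. With $w_{ab}=\pi_a\pi_b\Lambda_b>0$ for $a<b$, the result is
$$\theta\,w^\top D\le-\sum_ac_ag_a,\qquad c_a=\mu\pi_a\Lambda_a-\varepsilon\sum_{\ell\ge a}\lambda_\ell\Pi_\ell-\sum_{\ell<a}\lambda_\ell\Pi_\ell. \tag{15}$$
For $a<N$, the definition of $\Lambda_{a+1}$ gives
$$c_{a+1}-c_a=\mu\pi_{a+1}\Lambda_{a+1}-\mu\pi_a\Lambda_a-\eta(\Lambda_a-\Lambda_{a+1})\Pi_a=0 .$$
All the $c_a$ therefore equal $c=c_1=\mu\pi_1-\varepsilon\sum_a\pi_a\Lambda_a$.

To evaluate this sum, put $B_0=\mu\pi_1$ and $B_a=\Lambda_a(\mu\pi_a+\eta\Pi_a)$ for $1\le a\le N$. Then $B_{a-1}=\Lambda_a(\mu\pi_a+\eta\Pi_{a-1})$, so
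$$B_a-B_{a-1}=\eta\pi_a\Lambda_a,\qquad \frac{B_a}{B_{a-1}}=\frac{2+\eta q_a}{\mu+\eta q_a}.$$
It follows that $\sum_a\pi_a\Lambda_a=(B_N-B_0)/\eta=\mu\pi_1(\psi-1)/\eta$, and hence
$$c=\frac{\mu\pi_1(1-\varepsilon\psi)}{\eta}>0 .$$

Since $D$ is a nonnegative combination of arrays $D(x)$, inequality (2) and $\Lambda_b\le1$ give
$$g(V)\ge2\gamma\sum_{a<b}\pi_a\pi_bD_{ab}\ge2\gamma\,w^\top D>0 .$$
By (15), $\theta\le-2c\gamma<0$. By (13), $\mu<\mu^*(P)$, which proves the lower bound.

For the rate, consider the cone generated by all $D(x)$ with $x\in\mathbb R^N$. It is the image of the positive semidefinite matrices on $\mathbf 1^\perp$ under the linear isomorphism $\Sigma\mapsto(\Sigma_{aa}+\Sigma_{bb}-2\Sigma_{ab})_{a<b}$, so it is proper. By (4), the matrix $I+\mu A_\mu$ preserves it. By (M4), $\rho(I+\mu A_\mu)$ is an eigenvalue, and so
$$\rho(I+\mu A_\mu)=1+\mu\theta\le1-2\mu c\gamma .$$
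This is (7).

### C. Proof of Part (b)

Fix $\mu\in(\bar\mu,2)$, so that $Z>1$. We construct a star with $\mu^*(P)\le\mu$. This suffices, because $\mu$ can be taken arbitrarily close to $\bar\mu$.

For small $\tau>0$, set
$$p_{1b}=\frac{\tau^b}{\pi_1},\qquad p_{b1}=\frac{\tau^b}{\pi_b}\qquad(2\le b\le N),$$
with all other entries zero. Detailed balance shows that $\pi$ is stationary. Normalizing $P$ only multiplies $A_\mu$ by a positive constant, so we omit the normalization.

Let $\delta=(Z-1)/N$ and define the test array
$$D_{1b}=z_b\tau^{-b}\quad(b\ge2),\qquad D_{ab}=z_b\tau^{-b}+v_{ab}\tau^{-a}\quad(1<a<b),$$
where
$$v_{ab}=\varepsilon z_a-\eta z_b\frac{\pi_a}{\pi_b}-\delta .$$
For small $\tau$, all entries of $D$ are positive. Also $h_b=z_b/\pi_b$ for $b\ge2$, and $h_1=(Z-z_1)/\pi_1$.

For leaves $a<b$ we have $F_{ab}=-v_{ab}/\pi_a$ and $F_{ba}=-z_b/\pi_b+O(\tau)$. Hence
$$(A_\mu D)_{ab}=\frac{\varepsilon z_a-v_{ab}}{\pi_a}-\frac{\eta z_b}{\pi_b}+O(\tau)=\frac\delta{\pi_a}+O(\tau).$$

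For the hub and a leaf $b$ we have $F_{b1}=-z_b/\pi_b$ and
$$\pi_1F_{1b}=\sum_{a\ge2}\tau^a(D_{ab}-D_{1b})=\sum_{1<a<b}v_{ab}-z_b+\sum_{a>b}z_a+O(\tau).$$
Substituting $v_{ab}$, and then using $z_1=1/2$ and (14), gives
$$\begin{aligned}\pi_1(A_\mu D)_{1b}&=Z-\eta\sum_{a<b}z_a-(2+\eta q_b)z_b+\varepsilon(Z-2z_1)-(b-2)\delta+O(\tau)\\&=\mu(Z-1)-(b-2)\delta+O(\tau).\end{aligned}$$

Thus $D>0$ and $A_\mu D>0$ for small $\tau$. If $A_\mu$ were Hurwitz, (M2) would give $D=A_\mu^{-1}(A_\mu D)\le0$. So $A_\mu$ is not Hurwitz, and $\mu^*(P)\le\mu$ by (13). ∎

## Appendix D: Proof of Theorem 3

By Theorem 1, it suffices to show that $\mu^*(P)>\mu_N$ for every rooted $P$, and that for each $\mu\in(\mu_N,2)$ some star with links in both directions has $\mu^*(P)<\mu$.

### A. Necessity

Let $\mu\in(\mu_N,2)$. By (9), $\varepsilon(2/\mu)^N>1$. Take $\pi_b$ proportional to $R^b$. As $R\to\infty$, every $q_b$ tends to zero, so $\psi(\mu)\to(2/\mu)^N$. For large $R$ we have $\varepsilon\psi(\mu)>1$, that is, $\mu>\bar\mu(\pi)$. Theorem 2(b) supplies the star.

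### B. Sufficiency

Let $\mu=\mu_N$ and $y=\mu/2<1$, so that $\varepsilon=y^N$. Suppose $P$ is rooted and $A_\mu$ is not Hurwitz. Lemma 1 gives a nonzero $D\in\mathcal C$ with $A_\mu D\ge0$.

Let $W$ be the set of nodes $a$ such that $h_j=0$ for every $j$ reachable from $a$, including $j=a$. No link leaves $W$. We derive a contradiction in each of two cases.

*Case 1: $W$ is empty.* Let $T$ be the set of roots, and let $n=|T|$. This set is strongly connected and no link leaves it. Since $W$ is empty, $h$ does not vanish identically on $T$. Hence $n\ge2$, and the restriction of $D$ to $T$ is nonzero.

The entries $(A_\mu D)_{ab}$ with $a,b\in T$ involve only the subnetwork on $T$. By (M2), the matrix (3) of this subnetwork is not Hurwitz. For $n=2$ this is impossible, since the matrix is a positive multiple of the scalar $\mu-2$. For $n\ge3$, each factor in (6) is at most $2/\mu$, strictly so when $b\ge2$. The function $\psi$ of the normalized subnetwork therefore satisfies
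$$\varepsilon\psi<\varepsilon y^{-n}\le1 .$$
By Theorem 2(a) and (13), the matrix is Hurwitz, a contradiction.

*Case 2: $W$ is nonempty.* Then $W$ contains a root $o$. Every node of $W$ reaches $o$ along links on which $D$ vanishes. The triangle inequality gives
$$D_{ab}=D_{ob}\qquad(a\in W,\ b\in V). \tag{16}$$
Since $D\neq0$, we have $W\ne V$.

Choose a strongly connected component $T$ of the graph induced on $V\setminus W$ that has no link to the rest of $V\setminus W$. Put $n=|T|\le N-1$. Every link leaving $T$ ends in $W$, and there is such a link because $o$ is a root. Moreover, $h$ does not vanish identically on $T$, since otherwise $T\subseteq W$.

Let $L$ be the matrix indexed by $T$ with off-diagonal entries $p_{aj}$ and diagonal entries $-\sum_{j\in V}p_{aj}$. It generates a walk killed on leaving $T$, so it is Metzler and Hurwitz. Define positive weights on $T$ by $\pi^\top=-\mathbf 1^\top L^{-1}$. Put $g_a=\pi_ah_a$, and scale $D$ so that $g(T)=1$.

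Fix $b\in V$. By (16), the function $\phi(a)=D_{ab}-D_{ob}$ vanishes on $W$. Hence $F_{ab}=(L\phi|_T)_a$ for $a\in T$, and
$$\sum_{a\in T}\pi_aF_{ab}=\sum_{a\in T}(D_{ob}-D_{ab})\le\sum_{a\in T}D_{ao}. \tag{17}$$
For $a\in T$ we have $F_{oa}=0$ by (16), and also $h_o=0$. Thus
$$0\le(A_\mu D)_{ao}=F_{ao}+\varepsilon h_a .$$
Multiply by $\pi_a$, sum over $T$, and use the equality in (17) with $b=o$. This yields $\sum_{a\in T}D_{ao}\le\varepsilon$. By (17), Lemma 2 applies with $r=\varepsilon$.

The left side of (11) is nonnegative. So for every nonempty $S\subseteq T$,
$$\mu\min_{a\in S}g_a\le\frac{\mu}{\pi(S)}\sum_{a\in S}\pi_ag_a\le\varepsilon+g(T\setminus S)+\varepsilon g(S). \tag{18}$$
Label $T$ so that $g_1\ge\dots\ge g_n$. Let $t_\ell=g_\ell+\dots+g_n$, so that $t_1=1$ and $t_{n+1}=0$. For $S=\{1,\dots,\ell\}$, inequality (18) reads
$$\mu(t_\ell-t_{\ell+1})\le\varepsilon+t_{\ell+1}+\varepsilon(1-t_{\ell+1}),$$
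which simplifies to
$$y\,t_\ell\le t_{\ell+1}+\varepsilon,\qquad \ell=1,\dots,n. \tag{19}$$
Multiplying by $y^{n-\ell}$ and summing gives $y^n\le\varepsilon(1-y^n)/(1-y)$. Since $1-y+\varepsilon=y$, this is equivalent to
$$y^{n+1}\le\varepsilon=y^N .$$

As $y<1$ and $n+1\le N$, we must have $n=N-1\ge2$, with equality in every instance of (19). Equality for $\ell=n$ forces equality in the first inequality of (18) for $S=T$. Hence every $g_a$ equals $1/n$. Equality for $\ell=1$ now gives
$$y=1-\frac1n+\varepsilon\ge\frac12+\varepsilon>\frac{1+\varepsilon}2=y,$$
a contradiction.

Therefore $A_{\mu_N}$ is Hurwitz for every rooted $P$, and $\mu^*(P)>\mu_N$ by (13). ∎
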